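# The Exact Worst-Case Bias of On-Policy Undiscounted Linear-TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-TD(0) settles on estimates that differ from the true state values. The standard bounds compare this error with the error of the best linear fit, and they grow without limit as the discount vanishes or the chain mixes more slowly. We consider on-policy undiscounted linear-TD(0) on finite strongly connected chains, and we measure both errors uniformly over states, ignoring an additive constant. We show that for any fixed finite set of feature vectors the worst ratio of the two errors is finite, and we find it exactly. The worst case is taken over all numbers of states, all transition probabilities, and all payoffs. A similar bound holds for all discounts at once.

For a table with $K$ cells the worst ratio is $K$, and no method that uses only one-step statistics can guarantee less. For row and column features on a square grid, it is exponential in the side of the grid, while the best one-step guarantee is quadratic. The same constant gives a sharp bound on the payoff lost by replicator adaptation that relies on the limiting estimates.

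**Key Words:** reinforcement learning, temporal difference, approximation error, false values, state aggregation, bucket brigade.

## 1 Introduction

Linear-TD(0) estimates the value of a state by a weighted sum of its features [13]. Westerdale [20] proves that its average steps converge even when there is no discount. He calls the limiting estimates *false values* and warns that they can be far from the true ones. He also finds a constraint on them: they are the values of certain false payoffs, and true and false payoffs have the same average at each feature. How much error does this conservation law allow? That is our question.

Some error is unavoidable, since the true values need not be a weighted sum of the features. We call the smallest error that any weights achieve the *misfit*, and we call the error of the false values the *bias*. We want to bound the bias by a multiple of the misfit.

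Such bounds have a long history. Tsitsiklis and Van Roy proved mean square bounds. With a discount $\delta$, their multiplier grows without limit as $\delta\to0$ [17]. With no discount, it depends on how fast the chain mixes [18]. For a table, in which states are grouped into cells with one weight each, they bounded the largest error by $1/\delta$ times the largest variation of value within a cell [16]. Yu and Bertsekas [21] and Scherrer [11] gave sharper multipliers that are computed from the chain. Large multipliers are known to be unavoidable when misfit is measured in mean square, and when sampling is off-policy [2, 8]. Recent finite-time analyses such as [7, 14] address a different matter, the speed with which the limit is approached.

All this suggests that a slow enough chain can make the bias as large as we please. We show that it cannot, provided sampling is on-policy, the misfit is measured uniformly, and the feature vectors come from a fixed finite set $\Phi$. The best multiplier is an explicit number $\kappa(\Phi)$. It comes from a complete description of where the false values can lie (sections 3 and 4).

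We then ask which features are safe. In a table the variations within the cells can add up, but nothing worse can happen. Overlapping features can amplify the misfit exponentially (section 5). This amplification is a fault of linear-TD(0) itself, since another method can avoid it using the same information (section 6). Finally we find what the bias can cost an adaptive system (section 7).

Several earlier ideas lie behind this work. Weighted least squares solutions stay bounded as the weights vary [12, 15], and they are convex combinations of solutions of square subsystems [3]. Forsgren [6] treats symmetric diagonally dominant weight matrices. Ollivier [10] shows that on a reversible chain, TD(0) solves a least squares problem on differences. These facts together give a chain-independent bound for *reversible* chains. For other chains there is no such least squares problem, and we argue from the order of the errors instead. Craciun [4] uses order in a similar way to compare cyclic reaction networks with reversible ones.

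Two other results are close in spirit. O'Cinneide [9] bounds the relative perturbation of stationary probabilities by a multiple that depends only on the number of states. Van Roy [19] shows that on-policy weighting removes the horizon from the bound on the average payoff lost when a table is used for control.

## 2 Definitions and Notation

### 2.1 True Values and False Values

We have a finite strongly connected Markov chain with transition matrix $P$ and stationary probabilities $p_i$. It may be periodic. The frequency of transition $i\to j$ is $F_{ij}=p_iP_{ij}$, and the transition is *legal* if $F_{ij}>0$.

State $i$ has payoff $m_i$. The average payoff is $\bar m=\sum_i p_im_i$, and the excess payoff is $a_i=m_i-\bar m$. The *true values* $\mathbf c$ are determined up to an additive constant by

$$a_i=c_i-\sum_jP_{ij}c_j\ . \tag{1}$$

State $i$ has a feature vector $\psi_i\in\mathbb R^d$. Let $\Phi$ be the set of feature vectors that occur, and let $K\ge2$ be its size. The states that share a feature vector form a *cell*. A cell may contain any number of states.

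A weights vector $\mathbf v$ gives the estimates $\bar v_i=\psi_i\cdot\mathbf v$, which we also write as $\bar{\mathbf v}=\Psi\mathbf v$. Its *error* is

$$\mathbf x=\mathbf c-\bar{\mathbf v}\ .$$

By an *estimates vector* we mean any vector of the form $\Psi\mathbf w$ plus a constant.

A *difference* is a vector $\phi-\phi'$ with $\phi,\phi'\in\Phi$. The differences span a space $\mathcal S$ of dimension $r\ge1$. A weights vector orthogonal to $\mathcal S$ only adds a constant to the estimates, so in the undiscounted case we keep all weights in $\mathcal S$. (These are the real sad vectors of [20].) If $\mathbf w\in\mathcal S$ is nonzero, then $\Psi\mathbf w$ is not constant.

On transition $i\to j$, undiscounted linear-TD(0) adds $\varepsilon(a_i-\bar v_i+\bar v_j)\psi_i$ to the weights. The *limit vector* is the $\mathbf v\in\mathcal S$ at which the average step is zero:

$$\sum_{ij}F_{ij}(a_i-\bar v_i+\bar v_j)\,\psi_i=0\ . \tag{2}$$

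Its estimates are the *false values*. The *false payoffs* are $\hat a_i=\bar v_i-\sum_jP_{ij}\bar v_j$. In terms of these, (2) is the conservation law $\sum_ip_i\hat a_i\psi_i=\sum_ip_ia_i\psi_i$ of [20].

### 2.2 Flows

> **Flow:** A flow is a non-negative square matrix $F$ whose $i$'th row and $i$'th column have the same sum for every $i$, and whose positive entries form a strongly connected graph.

The frequencies of a chain form a flow. The chain is reversible just when the flow is symmetric.

For any flow we define

$$\langle\mathbf f,\mathbf x\rangle=\sum_{ij}F_{ij}\,f_i\,(x_i-x_j)=\sum_{ij}F_{ij}\,(f_j-f_i)\,x_j\ . \tag{3}$$

The two sums agree because row sums equal column sums. Substituting (1) in (2), we find that $\mathbf v$ is the limit vector if and only if

$$\langle\mathbf f,\mathbf x\rangle=0\quad\text{for every estimates vector }\mathbf f\ . \tag{4}$$

Now $\langle\mathbf f,\mathbf f\rangle=\frac12\sum_{ij}F_{ij}(f_i-f_j)^2$, which is positive unless $\mathbf f$ is constant. So (4) is a nonsingular linear system on $\mathcal S$. The limit vector exists, is unique, and depends continuously on the flow.

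In examples we may choose the flow and $\mathbf c$ freely. We normalize the rows of the flow to get $P$, and we define the payoffs by (1). Equation (4) is unaffected by the scale of the flow and by its diagonal. So by altering the diagonal we can give the chain any positive stationary probabilities without moving the limit vector.

### 2.3 Bias and Misfit

The *spread* of a vector is $\operatorname{sp}(\mathbf y)=\max_iy_i-\min_iy_i$. The *bias* is $\operatorname{sp}(\mathbf x)$ at the limit vector. The *misfit* is

$$\omega=\min_{\mathbf w}\ \operatorname{sp}(\mathbf c-\Psi\mathbf w)\ .$$

Take any basis $\mathbf b_1,\dots,\mathbf b_r$ of $\mathcal S$ that consists of differences. Take any difference $\mathbf b_0$, and write it as $\mathbf b_0=\sum_l t_l\mathbf b_l$. We define

$$\kappa(\Phi)=1+\max\ \sum_{l=1}^r|t_l|\ , \tag{5}$$

where the maximum is over the finitely many choices of $\mathbf b_0,\mathbf b_1,\dots,\mathbf b_r$.

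## 3 Where the False Values Can Lie

### 3.1 No Nonconstant Estimates Vector Follows the Error.

> **Terminology:** A vector $\mathbf f$ *follows* $\mathbf x$ if $x_i\ge x_j$ always implies $f_i\ge f_j$. In particular, $x_i=x_j$ then implies $f_i=f_j$.

**Lemma 1**
*If $\mathbf f$ follows $\mathbf x$ and is not constant, then $\langle\mathbf f,\mathbf x\rangle>0$ for every flow.*

**Proof:**
By linear interpolation there is a continuous nondecreasing function $g$ with $f_i=g(x_i)$ for all $i$. Let $G$ be an antiderivative of $g$. Then

$$f_i(x_i-x_j)-\big(G(x_i)-G(x_j)\big)=\int_{x_j}^{x_i}\big(g(x_i)-g(t)\big)\,dt\ .$$

The right side is non-negative, whichever of $x_i$ and $x_j$ is larger. By continuity it is positive if $f_i\ne f_j$.

Multiply by $F_{ij}$ and sum. The terms in $G$ cancel, since row sums equal column sums. By strong connectivity, some legal transition has $f_i\ne f_j$. So the sum is positive.
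■

### 3.2 Anchored Vectors and Basic Vectors

In this subsection the states, their feature vectors, and $\mathbf c$ are fixed. Only the flow varies.

> A weights vector is **anchored** if no nonconstant estimates vector follows its error.
>
> A weights vector is **basic** if its error has $r$ ties $x_i=x_j$ whose differences $\psi_i-\psi_j$ are linearly independent.

Every basic vector is anchored. For if $\Psi\mathbf w$ follows its error, then $\mathbf w$ is orthogonal to a basis of $\mathcal S$.

We will use Stiemke's theorem of the alternative. Given finitely many linear forms on a finite dimensional real space, either some vector makes them all non-negative and one of them positive, or some combination of them with strictly positive coefficients is the zero form.

**Theorem 1**
*(a) The limit vector of every flow is anchored.*
*(b) The anchored vectors form a finite union of polytopes whose vertices are basic.*
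*(c) Every anchored vector can be approached arbitrarily closely by limit vectors of symmetric flows.*

**Proof:**
Part (a) follows from (4) and Lemma 1.

For (b), let $\mathbf v$ have error $\mathbf x$, and let $C(\mathbf v)$ be the set of vectors in $\mathcal S$ whose errors follow $\mathbf x$. This is a polyhedron containing $\mathbf v$. It is unbounded just when it contains a ray $\{\mathbf v-t\mathbf w:t\ge0\}$ with $\mathbf w\ne0$. The errors along this ray are $\mathbf x+t\Psi\mathbf w$, and they all follow $\mathbf x$ just when $\Psi\mathbf w$ does. So $\mathbf v$ is anchored if and only if $C(\mathbf v)$ is bounded.

If $\mathbf v'\in C(\mathbf v)$, then $C(\mathbf v')\subseteq C(\mathbf v)$. So every member of a bounded $C(\mathbf v)$ is anchored. There are only finitely many sets $C(\mathbf v)$, since each is determined by an ordering of the states with ties. At a vertex of $C(\mathbf v)$, some $r$ linearly independent defining inequalities hold with equality, so the vertex is basic.

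For (c), let $\mathbf v$ be anchored, with error $\mathbf x$. Call a pair of distinct states *tied* if $x_i=x_j$, and *untied* otherwise. Let $\mathcal W$ be the space of those $\mathbf w\in\mathcal S$ that are orthogonal to $\psi_i-\psi_j$ for every tied pair. For each untied pair, define a linear form on $\mathcal W$ by

$$\ell_{ij}(\mathbf w)=(x_i-x_j)\,(\psi_i-\psi_j)\cdot\mathbf w\ .$$

If all these forms are non-negative at $\mathbf w$, then $\Psi\mathbf w$ follows $\mathbf x$, and so $\mathbf w=0$. Stiemke's theorem gives positive numbers $\mu_{ij}$ with $\sum\mu_{ij}\ell_{ij}=0$ on $\mathcal W$.

Set $F_{ij}=F_{ji}=\mu_{ij}$ on untied pairs, and $F_{ij}=F_{ji}=M\ge1$ on tied pairs. For a weights vector $\mathbf v'$ with error $\mathbf x'$, define

$$A(\mathbf v')=\sum_{\text{untied}}\mu_{ij}(x'_i-x'_j)^2\ ,\qquad B(\mathbf v')=\sum_{\text{tied}}(x'_i-x'_j)^2\ .$$

Since the flow is symmetric, (4) says that its limit vector $\mathbf v_M$ minimizes $A+MB$. Since $B(\mathbf v)=0$, we have

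$$A(\mathbf v_M)+MB(\mathbf v_M)\le A(\mathbf v)\ .$$

The quadratic part of $A+B$ is positive definite on $\mathcal S$, so the vectors $\mathbf v_M$ are bounded. Let $\mathbf v-\mathbf w$ be a limit point of them as $M\to\infty$. Then $B(\mathbf v-\mathbf w)=0$, so $\mathbf w\in\mathcal W$. Also

$$A(\mathbf v)\ \ge\ A(\mathbf v-\mathbf w)=A(\mathbf v)+2\sum\mu_{ij}\ell_{ij}(\mathbf w)+\sum\mu_{ij}\big((\psi_i-\psi_j)\cdot\mathbf w\big)^2\ .$$

The first sum is zero, so the second is too. Thus $\mathbf w$ is orthogonal to every difference, and $\mathbf w=0$. Hence $\mathbf v_M\to\mathbf v$.
■

> The closure of the set of possible limit vectors is exactly the set of anchored vectors.

## 4 The Worst Case

### 4.1 The Undiscounted Case

**Theorem 2**
*For every finite strongly connected chain with feature set $\Phi$, and for all payoffs, the false values satisfy*

$$\operatorname{sp}(\mathbf c-\bar{\mathbf v})\ \le\ \kappa(\Phi)\,\omega\ . \tag{6}$$

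*For every $\Phi$ the constant is the best possible, even among reversible chains with two states in each cell.*

**Proof:**
Let $\mathbf v^*\in\mathcal S$ attain the misfit, and let $\mathbf h=\mathbf c-\Psi\mathbf v^*$.

First let $\mathbf v$ be any basic vector, and put $\mathbf f=\Psi(\mathbf v-\mathbf v^*)$. The error of $\mathbf v$ is $\mathbf h-\mathbf f$. At each of its $r$ ties we have $f_i-f_j=h_i-h_j$. So $|\mathbf b_l\cdot(\mathbf v-\mathbf v^*)|\le\omega$ for each member $\mathbf b_l$ of a basis of differences. Expanding an arbitrary difference in this basis gives $\operatorname{sp}(\mathbf f)\le(\kappa-1)\omega$. Therefore $\operatorname{sp}(\mathbf h-\mathbf f)\le\kappa\omega$.

By Theorem 1, the limit vector is a convex combination of basic vectors. Spread is convex, so (6) follows.

Now take the states to be the pairs $(\phi,s)$ with $\phi\in\Phi$ and $s\in\{0,1\}$. Give $(\phi,s)$ the feature vector $\phi$ and the true value $s$. The misfit is 1.

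Choose $\mathbf b_0,\dots,\mathbf b_r$ attaining the maximum in (5). Define $\mathbf v\in\mathcal S$ by $\mathbf b_l\cdot\mathbf v=1$ if $t_l\ge0$, and $\mathbf b_l\cdot\mathbf v=-1$ otherwise. Write $\mathbf b_l=\phi-\phi'$. In the first case the errors at $(\phi,1)$ and $(\phi',0)$ are tied. In the second case the errors at $(\phi,0)$ and $(\phi',1)$ are tied. So $\mathbf v$ is basic. Its error has spread

$$1+\operatorname{sp}(\Psi\mathbf v)\ \ge\ 1+\mathbf b_0\cdot\mathbf v=\kappa\ .$$

By Theorem 1(c), limit vectors of reversible chains approach $\mathbf v$.
■

The large errors need not be confined to rare states. By altering the diagonal of the flow, we can put probability almost $\frac12$ on each of the two states with extreme errors. The standard deviation of the error then approaches $\kappa\omega/2$, which is the most that (6) allows.

If a reversible chain has few legal transitions, we can say more.

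**Lemma 2**
*For a reversible chain, (6) still holds if the bases in (5) are restricted to differences $\psi_i-\psi_j$ along legal transitions.*

**Proof:**
Let $\mathbf v$ be the limit vector. Define $C(\mathbf v)$ as before, but impose its inequalities only on legal pairs. Suppose it contains a ray $\mathbf v-t\mathbf w$, and put $\mathbf f=\Psi\mathbf w$. By symmetry,

$$0=\langle\mathbf f,\mathbf x\rangle=\tfrac12\sum_{ij}F_{ij}(f_i-f_j)(x_i-x_j)\ .$$

Every term is non-negative, and the term of a legal pair is positive if $f_i\ne f_j$. So $\mathbf f$ is constant and $\mathbf w=0$. Thus $C(\mathbf v)$ is a polytope. Each vertex has $r$ independent ties along legal transitions, and the proof of (6) applies.
■

### 4.2 The Discounted Case

Let $0<\delta<1$. The discounted values satisfy $m_i=c_i-(1-\delta)\sum_jP_{ij}c_j$. The limiting estimates of discounted linear-TD(0) satisfy

$$\sum_{ij}F_{ij}\big(x_i-(1-\delta)x_j\big)\,\psi_i=0\ . \tag{7}$$

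Here the weights range over all of $\mathbb R^d$. The payoffs are arbitrary, so they may be excess payoffs.

**Theorem 3**
*For every finite strongly connected chain with feature set $\Phi$, and for every discount,*

$$\max_i|c_i-\bar v_i|\ \le\ 2\,\kappa(\Phi\cup\{0\})\ \min_{\mathbf w}\max_i|c_i-\psi_i\cdot\mathbf w|\ .$$

**Proof:**
Add a state $0$ with $\psi_0=0$ and $c_0=0$. Its error is always zero. Define

$$F'_{ij}=(1-\delta)F_{ij}\ ,\qquad F'_{i0}=F'_{0i}=\delta p_i\ .$$

This is a flow, and its equation (4) is exactly (7). So Theorem 2 applies to the enlarged chain. Its bias is at least $\max_i|x_i|$, because $x_0=0$. Its misfit is at most twice the minimum in the statement.
■

### 4.3 Eligibility Traces Do Not Change the Constant.

Fix $0\le\lambda<1$. The limit of undiscounted linear-TD($\lambda$) satisfies (4) with $P$ replaced by $P_\lambda=(1-\lambda)P(I-\lambda P)^{-1}$ (see [18]). This matrix is stochastic and strongly connected, and it has the same stationary probabilities as $P$. So (6) holds for TD($\lambda$).

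The constant is still the best possible. Replace $P$ by $I-\theta(I-P)$, keeping $\mathbf c$ fixed. As $\theta\to0$, the new matrix $I-P_\lambda$, multiplied by $(1-\lambda)/\theta$, tends to the original $I-P$. So the TD($\lambda$) limit of the slowed chain tends to the TD(0) limit of the original chain.

## 5 Tables and Overlapping Features

### 5.1 In a Table the Errors at Worst Add Up.

A *table* has one indicator feature for each cell. Linear-TD(0) is then a bucket brigade with one cash balance per cell. Let $\omega_k$ be the spread of the true values within cell $k$. The misfit is $\omega=\max_k\omega_k$.

**Theorem 4**
*Take a table with $K$ cells on a finite strongly connected chain.*

*(a) With no discount, $\operatorname{sp}(\mathbf c-\bar{\mathbf v})\le\omega_1+\dots+\omega_K$. Moreover $\kappa=K$.*

*(b) With discount $\delta$, and with $\omega$ computed from the discounted values,*

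$$\max_i|c_i-\bar v_i|\ \le\ \frac{1-(1-\delta)^K}{\delta}\ \omega\ .$$

*This constant is the best possible for every $K$ and $\delta$.*

**Proof:**
For (a), note that the errors in cell $k$ span an interval of length $\omega_k$. Suppose the union of these intervals has a gap. The indicator of the cells above the gap is a nonconstant estimates vector that follows the error, contrary to Theorem 1(a). So the union is an interval, and its length is at most $\sum_k\omega_k$.

By Theorem 2 this gives $\kappa\le K$. In (5), take the differences of consecutive cells as the basis, and the difference of the first and last cells as $\mathbf b_0$. This gives $\kappa\ge K$.

For (b), let $U$ be a union of cells. Sum the components of (7) that belong to $U$, and rearrange as in (3). We obtain

$$\delta\!\!\sum_{i\in U,\,j\in U}\!\!F_{ij}x_j\ +\!\!\sum_{i\notin U,\,j\in U}\!\!F_{ij}x_j\ =\ (1-\delta)\!\!\sum_{i\in U,\,j\notin U}\!\!F_{ij}x_j\ . \tag{8}$$

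Number the cells so that their largest errors are $y_1\le\dots\le y_K$, and let $U$ consist of cells $k,\dots,K$. Every error in $U$ is at least $y_k-\omega$.

If $k=1$, then (8) says that the average error is zero, so $y_1\le\omega$.

Suppose $k>1$ and $y_k>\omega$. The first sum in (8) is then non-negative. The flow into $U$ equals the flow out of $U$, and it is positive. So (8) gives $y_k-\omega\le(1-\delta)y_{k-1}$.

By induction, $y_k\le\omega\sum_{l<k}(1-\delta)^l$ in either case. The same argument applied to $-\mathbf x$ completes the bound.

To see that it is sharp, give cell $k$ two states $L_k$ and $R_k$, with true values 0 and 1. Put flow 1 on the loop at $L_1$. Put flow $\theta^k$ each way between $R_k$ and $L_{k+1}$ for $k<K$. Put flow $\theta^K$ each way between $L_k$ and $R_k$ for all $k$.

Let $\theta\to0$. The errors stay bounded, by what we have just proved. With $U$ the whole chain, (8) gives $x(L_1)\to0$. With $U$ the cells after $k$, dividing (8) by $\theta^k$ gives $x(L_{k+1})-(1-\delta)x(R_k)\to0$. Since $x(R_k)=x(L_k)+1$, we get $x(R_K)\to\sum_{l<K}(1-\delta)^l$.
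■

So on-policy sampling cuts the geometric series $\omega/\delta$ of [16] off after $K$ terms.

Part (a) also covers default hierarchies, that is, binary features any two of which have nested or disjoint supports. Together with the constants, such features span the indicators of their cells.

### 5.2 Binary Features

Suppose every feature is 0 or 1, and at most $s$ features are 1 in any state. Given a basis of differences, select $r$ coordinates on which its determinant is a nonzero integer. Restricted to these coordinates, any difference has squared length at most $\min(r,2s)$. Cramer's rule and Hadamard's inequality give

$$\kappa(\Phi)\ \le\ 1+r\,\min(r,2s)^{r/2}\ . \tag{9}$$

So for binary features the multiplier is bounded in terms of the number of features alone.

This rapid growth is real. Alon and Vu [1] show that the largest possible absolute value of an entry in the inverse of a $d\times d$ matrix of zeros and ones is $d^{(1/2+o(1))d}$. In (5), take the rows of such a matrix as the basis, and a suitable unit vector as $\mathbf b_0$. With (9), this gives

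$$\kappa(\{0,1\}^d)=d^{(1/2+o(1))d}\ .$$

### 5.3 Two Tables Together Can Multiply the Error.

Take the grid of points $(s,t)$ with $0\le s,t\le n$, where $n\ge2$. Use one indicator feature for each value of $s$ and one for each value of $t$. Call a chain *local* if each legal transition stays put or moves to a horizontal or vertical neighbor.

**Theorem 5**
*(a) Every reversible local chain has bias at most $(2n+1)\omega$.*

*(b) There is a strongly connected local chain with uniform stationary probabilities that has the following values, up to additive constants. The true value is 2 at $(0,0)$ and 0 everywhere else. The false value at $(s,t)$ is $-\alpha_s-\alpha_t$, where $\alpha_0=0$ and $\alpha_k=(3/2)^{k-1}$ for $k\ge1$.*

**Proof:**
Up to sign, local moves produce only $2n$ nonzero differences, and these are linearly independent. Every difference is a sum of some of them with signs. So (a) follows from Lemma 2.

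For (b), we must build a flow for which (4) holds when

$$x(0,0)=2\ ,\qquad x(s,t)=\alpha_s+\alpha_t\ \text{ elsewhere.}$$

For $0\le k<n$, let $U_k$ be the set of points with $s>k$. The *mirror image* of a set or a cycle is obtained by exchanging $s$ and $t$. The estimates vectors are spanned by the constants and the indicators of the sets $U_k$ and their mirror images. Our flow will be its own mirror image, as $\mathbf x$ is. So it is enough to arrange that $\langle 1_{U_k},\mathbf x\rangle=0$ for each $k$.

We build the flow as a weighted sum of cycles. By (3), a cycle that enters and leaves $U_k$ once contributes its weight times its *score*. The score is the error at the point where it lands on entering, minus the error at the point where it lands on leaving. A cycle that does not cross the boundary of $U_k$ contributes nothing.

Write $\Delta_k=\alpha_{k+1}-\alpha_k$. Then $\Delta_0=1$, and $\Delta_k=\alpha_k/2$ for $k\ge1$. For $l>k$ we have $\Delta_l\le(3/2)^{l-k}\Delta_k$.

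Let $C_0$ be the cycle $(0,0)\to(1,0)\to(0,0)$. For $1\le k<n$, let $C_k$ be the thin rectangle

$$(k,0)\to(k+1,0)\to\cdots\to(k+1,k)\to(k,k)\to\cdots\to(k,0)\ .$$

Give weight $4^{-k}$ to $C_k$ and to its mirror image $C_k'$. Only the following cycles cross the boundary of $U_k$.

- The cycle $C_k$ has score $-\Delta_k$. For $k=0$ this is $1-2$, and for $k\ge1$ it is $\alpha_{k+1}-2\alpha_k$.
- Each $C'_l$ with $l>k$ lands at $(k+1,l+1)$ on entering and at $(k,l)$ on leaving. Its score is $\Delta_k+\Delta_l$.

The cycles of the second kind contribute at most

$$4^{-k}\Delta_k\sum_{j\ge1}\Big(\big(\tfrac14\big)^j+\big(\tfrac38\big)^j\Big)=\tfrac{14}{15}\,4^{-k}\Delta_k\ .$$

So the total at $U_k$ is $-\mu_k\Delta_k$ for some $\mu_k>0$.

For $t=1,\dots,n$, now add the cycle $(k,t)\to(k+1,t)\to(k,t)$ with weight $\mu_k/n$. Each of these has score $\Delta_k$ at $U_k$ and crosses no other boundary. Add their mirror images too. Every total is now zero.

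These short cycles, with $C_0$, connect the whole grid in both directions. So we have a flow. Finally, alter its diagonal to make the stationary probabilities uniform.
■

In (b) the misfit is at most 2 and the bias is $2\alpha_n-1$. With (9), this gives

$$(3/2)^{n-1}-\tfrac12\ \le\ \kappa\ \le\ 1+2n\,4^n$$

for the grid features. The chain in (b) is slow, since some of its transition probabilities are of order $4^{-n}/n$. But by (a), no reversible local chain can behave this way, however slow it is.

## 6 Other One-Step Methods

Is the bias the fault of linear-TD(0), or of the information it uses?

A *one-step method* is any rule that produces an estimate for each cell from the stationary joint distribution of $(\psi_i,m_i,\psi_j)$ on a transition $i\to j$. It may use unlimited computation, and its estimates need not be linear in the features. It has *guarantee* $C$ on $\Phi$ if the spread of its undiscounted error is at most $C\omega$ for every finite strongly connected chain with feature set $\Phi$ and all payoffs.

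Sort the entries of a vector $\mathbf f$, and let $\operatorname{gap}(\mathbf f)$ be the largest distance between consecutive entries. Define

$$\rho(\Phi)=\max_{\mathbf w\in\mathcal S,\ \|\mathbf w\|=1}\ \frac{\operatorname{sp}(\Psi\mathbf w)}{\operatorname{gap}(\Psi\mathbf w)}\ .$$

This depends only on $\Phi$, and $\rho\le K-1$.

**Theorem 6**
*No one-step method has a guarantee smaller than $\rho+1$. Some one-step method has guarantee $\min(2\rho+1,\,K)$.*

**Proof:**
Take an estimates vector with gap 1 and spread $\rho$. Number the cells so that its entries on them are $f_1\le\dots\le f_K$. Define

$$z_0=f_1-\tfrac12\ ,\qquad z_k=\tfrac12(f_k+f_{k+1})\ \ (0<k<K)\ ,\qquad z_K=f_K+\tfrac12\ .$$

Give cell $k$ two states $L_k$ and $R_k$, with true values $z_{k-1}$ and $z_k$. Both values are within $\frac12$ of $f_k$. So $\omega\le1$, while $\operatorname{sp}(\mathbf c)=\rho+1$.

From either state of cell $k$, the chain goes to $L_{k+1}$ or to $R_{k-1}$, each with probability $\frac12$. Here $L_{K+1}$ means $R_K$, and $R_0$ means $L_1$. The chain is strongly connected and doubly stochastic, so its stationary probabilities are uniform.

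By (1), the payoffs at $L_k$ and $R_k$ are $-\frac12(z_k-z_{k-1})$ and $+\frac12(z_k-z_{k-1})$. The two states are equally likely, and they have the same transition probabilities. So negating all the payoffs leaves the distribution of $(\psi_i,m_i,\psi_j)$ unchanged, while it turns $\mathbf c$ into $-\mathbf c$.

A one-step method gives the same estimates $\mathbf y$ in both cases, and

$$\operatorname{sp}(\mathbf c-\mathbf y)+\operatorname{sp}(-\mathbf c-\mathbf y)\ \ge\ 2\operatorname{sp}(\mathbf c)=2(\rho+1)\ .$$

This proves the lower bound.

For the upper bound, note first that a table on the $K$ cells is a one-step method. Each $\omega_k$ is at most $\omega$, so by Theorem 4 the table has guarantee $K$.

Here is a second method. For each nonempty proper union of cells $U$, let $F(U)>0$ be the flow out of $U$, which is also the flow into $U$. Choose $\mathbf v$ to minimize

$$Q(\mathbf v)=\max_U\ \frac{1}{F(U)}\ \Big|\sum_{i\in U}\sum_jF_{ij}(a_i-\bar v_i+\bar v_j)\Big|\ =\ \max_U\ \frac{|\langle1_U,\mathbf x\rangle|}{F(U)}\ .$$

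This is a linear program, and the first expression shows that it uses only one-step statistics.

By (3), the number $\langle1_U,\mathbf x\rangle/F(U)$ is an average of entries of $\mathbf x$ inside $U$ minus an average of entries outside $U$. So if $\mathbf v^*$ attains the misfit, then $Q(\mathbf v)\le Q(\mathbf v^*)\le\omega$.

Put $\mathbf f=\Psi(\mathbf v-\mathbf v^*)$. Then $|\langle1_U,\mathbf f\rangle|\le2\omega F(U)$ for every $U$. If $\mathbf f$ is not constant, let $U$ be the set of states above its largest gap. Then $\langle1_U,\mathbf f\rangle\ge\operatorname{gap}(\mathbf f)\,F(U)$. So $\operatorname{gap}(\mathbf f)\le2\omega$, and $\operatorname{sp}(\mathbf f)\le2\rho\omega$. The error of $\mathbf v$ therefore has spread at most $(2\rho+1)\omega$.
■

Suppose some estimates vector takes the values $0,1,\dots,K-1$. Then $\rho=K-1$, and the best one-step guarantee is exactly $K$. This happens for a table. It happens for the grid, with $s+(n+1)t$, and for $\{0,1\}^d$, with binary expansion.

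| Features | Best one-step guarantee | Guarantee of linear-TD(0) |
|---|---|---|
| Table with $K$ cells | $K$ | $K$ |
| Rows and columns of the grid | $(n+1)^2$ | $2^{\Theta(n)}$ |
| All of $\{0,1\}^d$ | $2^d$ | $d^{(1/2+o(1))d}$ |

The chain in the proof also shows why two of our restrictions are needed.

First, no bound can depend on the dimension alone. A single feature with $K$ equally spaced values already has $\rho+1=K$.

Second, the misfit cannot be measured in mean square. Take the chain above for a table with $K=2$. The average payoff in each cell is zero, so the false values are constant. Now add heavy loops at $L_1$ and $R_2$ to the flow, keeping $\mathbf c$ fixed. The mean square misfit tends to 0, while the standard deviation of the error tends to 1.

## 7 What the Bias Can Cost

Now suppose the system has finitely many actions in each state. Action $u$ in state $i$ pays $m(i,u)$ and leads to $j$ with probability $P(j\mid i,u)$. A policy $\sigma(u\mid i)$ determines a chain and an expected payoff for each state. We assume that every policy gives a strongly connected chain.

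Let the system adapt on the false values of its current policy, by the replicator equation

$$\frac{d}{dt}\log\sigma(u\mid i)=q(i,u)-\sum_{u'}\sigma(u'\mid i)\,q(i,u')\ ,\qquad q(i,u)=m(i,u)+\sum_jP(j\mid i,u)\,\bar v_j\ .$$

Write $\bar m_t$ and $\omega_t$ for the average payoff and the misfit of the policy at time $t$. Write $\bar m^*$ for the largest average payoff of any policy. We do not assume that the adaptation converges.

**Theorem 7**
*If every initial action probability is at least $e^{-L}$, then for every $T>0$,*

$$\frac1T\int_0^T(\bar m^*-\bar m_t)\,dt\ \le\ \frac LT+\frac{\kappa(\Phi)}{T}\int_0^T\omega_t\,dt\ .$$

*For every $\Phi$, the constant $\kappa(\Phi)$ is the best possible.*

**Proof:**
We use the usual logarithmic potential for multiplicative weights, as in [5]. Let $\sigma^*$ be an optimal policy, with stationary probabilities $p^*_i$. Define

$$H(t)=\sum_{i,u}p^*_i\,\sigma^*(u\mid i)\log\sigma_t(u\mid i)\ .$$

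We have

$$\sum_{i,u}p_i^*\sigma^*(u\mid i)\,q(i,u)=\bar m^*+\sum_ip^*_i\bar v_i\ ,\qquad\sum_u\sigma_t(u\mid i)\,q(i,u)=\bar m_t+a_i-\hat a_i+\bar v_i\ .$$

Therefore

$$H'(t)=\bar m^*-\bar m_t-\sum_ip_i^*(a_i-\hat a_i)\ .$$

By Theorem 2, $a_i-\hat a_i=x_i-\sum_jP_{ij}x_j\le\kappa\,\omega_t$. Integrate, and use $H(T)\le0$ and $H(0)\ge-L$. This gives the inequality.

For sharpness, fix $\zeta>0$. By Theorem 2 there is a flow with misfit 1 and with states $i,j$ such that $x_i-x_j>\kappa-\zeta$. Add a copy $i'$ of $i$, with the same features and the same true value, and put a small flow each way between $i'$ and $j$. In (4) this has the same effect as adding that flow between $i$ and $j$. So by continuity we can keep $x_{i'}-x_j>\kappa-\zeta$. Define the payoffs by (1). The average payoff is 0, and the misfit is still 1.

The existing action at $i'$ leads to $j$, and it has $q=\bar v_{i'}+x_{i'}-x_j$. Give $i'$ a second action. It pays the fixed amount $x_{i'}-x_j-\zeta$. It leads to $j$ with a small probability $\theta$, and otherwise it stays at $i'$.

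Under the policy that always takes the first action, the $q$ of the second action is smaller by $\zeta+O(\theta)$. So for small $\theta$, this policy attracts all nearby policies. Along such a trajectory, $\bar m_t\to0$ and $\omega_t\to1$. But for small $\theta$, always taking the second action gives average payoff more than $\kappa-2\zeta$. So no constant smaller than $\kappa$ will do.
■

This differs from Van Roy's bound [19], which concerns fixed points for tables and uses the misfit of the optimal values. Theorem 7 allows any finite feature set and uses the misfit of the policies that are actually tried.

## 8 What's New Here?

The description of all possible false values in Theorem 1 is, to our knowledge, new. So is its main consequence. With uniform misfit and a fixed finite feature set, on-policy linear-TD(0) has an error bound that involves neither the mixing of the chain nor the discount. The reversible case is close to classical least squares theory. Lemma 1 carries the bound to every strongly connected chain, and in the undiscounted case (5) is the exact constant.

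Also new are the exact constants for tables, and the proof that the undiscounted table has the best possible guarantee among one-step methods. The grid shows that with overlapping features, linear-TD(0) can be exponentially worse than that best guarantee. Theorem 7 shows that the same constant measures the worst cost of adapting on false values.

Our results concern the limit of the average steps. They do not bound sampling noise or the time needed to reach the limit. With a positive discount we have found the exact constant only for tables, and for general features we have determined the best one-step guarantee only to within a factor of 2.

## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[2] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *International Conference on Machine Learning*, 2023.

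[3] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

[4] G. Craciun. Polynomial dynamical systems, reaction networks, and toric differential inclusions. *SIAM Journal on Applied Algebra and Geometry*, 3(1):87–106, 2019.

[5] E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

[6] A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM Journal on Matrix Analysis and Applications*, 17(4):763–788, 1996.

[7] W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.

[8] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research*, 48(4), 2023.

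[9] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[10] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[11] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. In *International Conference on Machine Learning*, 2010.

[12] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[13] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.

[14] H. Tian, Z. Chen, I. Ch. Paschalidis, and A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103, 2026.

[15] M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38(6):1006–1018, 1990.

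[16] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

[17] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[18] J. N. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. *Automatica*, 35(11):1799–1808, 1999.

[19] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2):234–244, 2006.

[20] T. Westerdale. Average step convergence of undiscounted linear-TD(0). Manuscript, January 2025.

[21] H. Yu and D. P. Bertsekas. Error bounds for approximations from projected linear equations. *Mathematics of Operations Research*, 35(2):306–329, 2010.
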